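# Minimax Rates for Bandits with Covariates under Aggregated Revenue Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which every arm must earn a minimum revenue, aggregated over contexts, and neither regret nor violation may cancel across rounds. We give an algorithm for arbitrary context spaces. Up to logarithms, its regret is $\sqrt T$ plus the gap-dependent bound of an unconstrained bandit whose rewards are weighted by the optimal prices. The $\sqrt T$ term does not depend on the size of the reward model. For $\beta$-Hölder rewards on $[0,1]^d$ with margin exponent $\alpha$, we prove that the minimax sum of regret and violation is
$$\tilde\Theta\Big(T^{\max\left\{\frac12,\ \frac{\beta+d}{(2+\alpha)\beta+d}\right\}}\Big)\qquad\text{for all }\alpha\ge0,\ \beta>0,\ d\ge1 .$$
The algorithm does not know $\alpha$ and meets every constraint in all but polylogarithmically many rounds. The rate can be polynomially worse than the unconstrained rate of Perchet and Rigollet, even with uniform contexts and known prices. Under general linear constraints, the same margin condition gives no improvement at all.

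## 1 Introduction

In a contextual bandit, a learner observes a context, selects one of $K$ arms, and sees the reward of that arm only. A platform that routes users to content providers faces an additional requirement: each provider must earn enough to stay. Baudry et al. [2] modelled this by a minimum revenue per arm. Ben Yahmed, El Ferchichi, Abeille and Perchet [1] introduced the contextual version, **MAB-ARC**, in which revenue is aggregated over contexts.

The analysis in [1] identifies the optimal basis of a non-degenerate linear program. It therefore needs finitely many contexts, and its bounds grow with their number. Infinite context spaces with Lipschitz or parametric rewards were left open.

We resolve this question and determine the cost of revenue guarantees in the nonparametric model. The table shows the answer for uniform contexts with $\beta\le1$, $\alpha\beta\le1$ and $d\ge2$, ignoring logarithms.

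| Constraints | Minimax rate | $\alpha=\beta=1,\ d=2$ |
|---|---|---|
| None [3] | $T^{1-\beta(1+\alpha)/(2\beta+d)}$ | $T^{1/2}$ |
| Revenue (Theorems 2 and 3) | $T^{1-\beta(1+\alpha)/((2+\alpha)\beta+d)}$ | $T^{3/5}$ |
| General linear (Proposition 2) | at least $T^{1-\beta/(2\beta+d)}$ | at least $T^{3/4}$ |

### 1.1 Related Work

For finitely many contexts with known probabilities, [1] makes either metric polylogarithmic and the other $\tilde O(\sqrt{|\mathcal C|T})$. Ben Yahmed [4] extends the logarithmic regret bound to general constraints, again through a gap between bases of a finite program.

Regression-based methods handle infinite context spaces [5, 6, 7, 8]. The closest is that of Pandit, Ganguly and Ghosh [9], who obtain cancellation-free bounds for one constraint and a known context distribution. They do so by enforcing complementary slackness in each round with a capped multiplier. All these bounds scale at least as $\sqrt{T\cdot\text{regression error}}$ and do not exploit a margin.

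Without constraints, the rates under a margin condition are due to [10, 3] for $\beta\le1$, and to [11] for smoother rewards under further regularity. Our exponent also arises in classification, when the covariate density is not bounded below [12]. Here the constraints produce it under the uniform density. Budgets in a continuum-armed problem [13] and Lipschitz fairness of the policy [14] have been studied in different models.

We use several known ideas:
- ascending auctions under gross substitutes [15];
- proximity arguments for network flows [16];
- implicit-exploration estimators [17];
- log-barrier allocations that control importance weights [18, 19];
- regression on selected samples [20].

### 1.2 Challenges and Contributions

Under a margin condition, a regression error $s$ costs only $s^{1+\alpha}$ in reward. However, plugging the estimate into the constraints misjudges revenues by order $s$, which destroys the gain. Moreover, the optimal prices need not be unique or stable, and exploration must itself respect the constraints in almost every round. Our contributions are as follows.

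1. We prove a proximity lemma for revenue constraints. It gives second-order accuracy for any approximate market equilibrium, however far its prices are from the optimal ones.
2. We design an algorithm, **OAA**, with a problem-dependent guarantee for every reward model that admits confidence bands. It needs neither non-degeneracy nor the context distribution.
3. We prove a matching lower bound for Hölder rewards. It separates revenue constraints from the unconstrained problem, and a reduction separates them from general constraints.

## 2 Problem Statement

**Notations.** The arms are $k\in\{1,\dots,K\}$, with $K\ge2$. An *allocation* $w$ is a measurable map from contexts to distributions over arms. Under $\mathbb E_w$ and $\mathbb P_w$, the context is $c\sim P$ and the arm is $k\sim w(c)$. The notation $\tilde O$ hides constants of the model class and factors polynomial in logarithms and in the parameter $\Lambda$ of Assumption 1.

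### 2.1 Setting

Contexts $c_1,\dots,c_T$ are i.i.d. from an unknown law $P$ on a measurable space $\mathcal C$. In round $t$ the learner chooses an allocation $w(t)$ from past data and draws $k_t\sim w(t)(c_t)$. It observes a reward $r_t\in[0,1]$ whose law depends only on $(c_t,k_t)$ and whose mean is $\mu_{k_t}(c_t)$.

**Planning Problem.** Let $g_k(w)=\mathbb E[w_k(c)\mu_k(c)]$ and $f(w)=\sum_kg_k(w)$. For known thresholds $\lambda_k\ge0$, set
$$f^\star=\sup\{f(w):\ g_k(w)\ge\lambda_k\text{ for all }k\}.$$

**Learning Problem.** We use the metrics of [1]:
$$\mathcal R_T=\sum_{t=1}^T\big(f^\star-f(w(t))\big)_+,\qquad \mathcal V_T=\sum_{t=1}^T\sum_k\big(\lambda_k-g_k(w(t))\big)_+ .$$
Their signed versions allow cancellation:
$$\bar{\mathcal R}_T=\mathbb E\sum_t\big(f^\star-f(w(t))\big),\qquad \bar{\mathcal V}_T=\max_k\mathbb E\sum_t\big(\lambda_k-g_k(w(t))\big).$$
These are at most $\mathbb E\mathcal R_T$ and $\mathbb E\mathcal V_T$, respectively.

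### 2.2 Assumptions

**Assumption 1 (Strict feasibility and scale).** For a known $\Lambda$, some allocation satisfies $g_k\ge\lambda_k+6/\Lambda$ for all $k$, and $\max_k\mu_k(c)\ge1/\Lambda$ for all $c$.

Since $f\le1$, this implies $\Lambda\ge6K\ge12$ and $\sum_k\lambda_k\le1$. The assumption weakens as $\Lambda$ grows. If a valid value exists but is unknown, $\Lambda=\log T$ works for large $T$.

**Assumption 2 (Confidence bands).** Given $n\le T$ i.i.d. observations from any allocation $w$, an oracle returns an interval for each pair $(c,k)$. With probability at least $1-T^{-2}$, every interval contains $\mu_k(c)$, and the widths $\omega_k(c)$ satisfy
$$\mathbb E_w(\omega-s)_+\le W(s)/n\qquad\text{for all }s\in(0,1].$$

The function $W$ measures the size of the reward model. Proposition 1 bounds it for the usual models.

## 3 Prices and Optimality Characterization

**Optimal Prices.** For prices $p\in[1,\infty)^K$, define
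$$\Phi^p(c)=\max_kp_k\mu_k(c),\qquad \Delta^p_k=\Phi^p-p_k\mu_k,\qquad D(p)=\mathbb E\,\Phi^p-\sum_k(p_k-1)\lambda_k .$$
Thus $D$ is the Lagrange dual function with multipliers $p_k-1$. Strict feasibility gives $\min_pD(p)=f^\star$ and
$$D(p)\ge\frac6\Lambda\sum_k(p_k-1).\tag{1}$$
Fix any minimizer $p^\star$. By (1), $p^\star_k\le\Lambda-1$. We call $\Delta_k=\Delta_k^{p^\star}$ the *reduced cost* of arm $k$.

**Definition 1 (Margin function).**
$$M(s)=P\big(\exists k:\ 0<\Delta_k(c)\le s\big)+\mathbf 1\{\exists k:\ 0<p_k^\star-1\le s\}.$$

The second term accounts for the reduced costs of the slack variables, and it vanishes for small $s$. When $\lambda=0$, the bound $M(s)\le C_0s^\alpha$ is the margin condition of [3]. As there, exact ties are not counted. Ties are typical under constraints, since they occur wherever an optimal allocation randomizes.

**Optimality Characterization.** For $p\in[1,\Lambda]^K$, define the *loss* and the *imbalance* by
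$$\ell(w)=f^\star-f(w)+(\Lambda-1)\sum_k(\lambda_k-g_k(w))_+,$$
$$I(w,p)=\sum_k\Big[(p_k-1)(g_k(w)-\lambda_k)_++(\Lambda-p_k)(\lambda_k-g_k(w))_+\Big].$$
Expanding the definitions gives
$$D(p)-f^\star+\ell(w)=\mathbb E_w\Delta^p+I(w,p).\tag{2}$$
Taking $p=p^\star$ shows that $\ell(w)\ge\mathbb E_w\Delta\ge0$. Hence $\ell(w)\ge(f^\star-f(w))_+$.

Prices act multiplicatively, so we also use logarithmic gaps. Let $\psi(v)=\log\max(v,\Lambda^{-3})$ and $\delta^p_k=\log\Phi^p-\log p_k-\psi(\mu_k)$. Then
$$0\le\delta_k^p\le4\log\Lambda,\qquad\min_k\delta_k^p=0,\qquad\Lambda^{-2}\delta_k^p\le\Delta_k^p\le\Lambda\delta_k^p.\tag{3}$$

**Lemma 1 (Proximity).** *Let $s\in(0,1]$, $\sigma=s/(2\Lambda^2)$ and $p\in[1,\Lambda]^K$. There is $\tilde p\in[1,\Lambda]^K$ with $\|\tilde p-p\|_\infty\le s/2$ and $\delta^p\le\delta^{\tilde p}+K\sigma$ such that, for every allocation $w$,*
$$D(\tilde p)-f^\star+\ell(w)\ \le\ 2\Lambda\,\mathbb E_w(\delta^p-\sigma)_++2I(w,p)+sM(s).$$

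In words, mistakes of size $\sigma$ at market-clearing prices cost only $sM(s)$. The margin is needed at $p^\star$ alone, although $p$ may be far from $p^\star$. Appendix B proves (3) and the lemma.

## 4 Algorithm

**Confidence Set.** A function on $[0,1]^d$ is $\beta$-Hölder with constant $C_1$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $C_1$, and those of that order are $(\beta+1-\lceil\beta\rceil)$-Hölder continuous with constant $C_1$.

**Proposition 1 (Confidence bands).** *For every $P$, Assumption 2 holds with:*

1. *$W(s)=\tilde O(|\mathcal C|/s)$, if $\mathcal C$ is finite;*
2. *$W(s)=\tilde O(q^2/s)$, if $\mu_k=\phi^\top\theta_k$ for known features $\phi$, with $\phi(c)$ and $\theta_k$ in the unit ball of $\mathbb R^q$;*
3. *$W(s)=\tilde O(s^{-1-d/\beta})$, if each $\mu_k$ is $\beta$-Hölder;*
4. *$W(s)=\tilde O(d_E\log|\mathcal F|/s)$, if $\mu$ lies in a finite class $\mathcal F$ of eluder dimension $d_E\ge1$ at scale $1/T$.*

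The proof is in Appendix C.

**Optimistic Allocations.** Set
$$L=\lceil12\log_2(\Lambda T)\rceil,\qquad A=\Lambda^5L,\qquad H=4\Lambda^5A .$$
The algorithm runs in epochs, each divided into stages. In epoch $i$ it holds a band $[\mathrm{LCB},\mathrm{UCB}]$ and the last allocation $w^{(i-1)}$ of the previous epoch. Put $\epsilon_k=\psi(\mathrm{UCB}_k)-\psi(\mathrm{LCB}_k)$. Given prices $p$ and a weight $\eta>0$, let $w^p(c)$ be the maximizer over the simplex of
$$\sum_k\Big[\big(\log p_k+\psi(\mathrm{UCB}_k(c))\big)v_k+A\epsilon_k(c)\min\big\{v_k,\,2w_k^{(i-1)}(c)\big\}+\eta\log v_k\Big].\tag{4}$$
The middle term is a large exploration bonus, paid only until the arm's probability has doubled.

**Pessimistic Revenues.** Revenues are estimated without the reward model. Suppose the previous stage played $w^-$ for $n$ rounds. Summing over these rounds, set
$$\hat g_k(p)=\frac1n\sum_t\frac{w_k^p(c_t)\,r_t\,\mathbf 1\{k_t=k\}}{w_k^-(c_t)+\kappa}-4\Lambda A\eta,\qquad\kappa=\Lambda^{-5}\eta.\tag{5}$$

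> **OAA: Optimistic Ascending Auction**
>
> Start with the band $[0,1]$ and with $w^{(0)}$ uniform. Until $T$ rounds have been played, run epochs $i=1,2,\dots$, where epoch $i$ has *level* $m=\lceil i/L\rceil$.
>
> 1. In stage $0$, play uniformly for one round.
> 2. In each stage $h=1,\dots,m$:
>    - set $\eta=2^{-h}$ and $p=(1,\dots,1)$;
>    - while some arm has $p_k<\Lambda$ and $\hat g_k(p)<\lambda_k$, multiply $p_k$ by $\Lambda^{1/T^2}$;
>    - play $w^p$ for $4^h$ rounds.
> 3. Let $w^{(i)}$ be the allocation of stage $m$. Call the oracle on that stage's data. Intersect its band with the current one, keeping the old interval wherever the intersection is empty.

Each auction ends within $KT^2$ steps, and the oracle is called $O(L\log T)$ times.

## 5 Main results

### 5.1 Algorithm guarantees

The proofs are in Appendix D.

**Theorem 1 (Upper bounds for OAA).** *Under Assumptions 1 and 2, with probability at least $1-2/T$, for all $s\in(0,1]$ simultaneously,*
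$$\mathcal R_T\le2\,TsM(s)+\tilde O\big(W(s/H)+\sqrt T\big).$$
*On the same event, all constraints hold in all but $\tilde O\big(1+W(\tfrac1{2H})\big)$ rounds, and this quantity bounds $\mathcal V_T$. The hidden factors, like $H$, are polynomial in $\Lambda$ and $\log T$ only.*

Let $\mathcal H(\alpha,\beta)$ be the class of instances on $[0,1]^d$ that satisfy Assumption 1, have $\beta$-Hölder means with constant $C_1$, and obey $M(s)\le C_0s^\alpha$ on $(0,1]$. The law $P$ is arbitrary. Define
$$\rho=\frac{\beta+d}{(2+\alpha)\beta+d}.$$

**Theorem 2 (Hölder rewards).** *Run OAA with the bands of Proposition 1.*

*(i) Uniformly over $\mathcal H(\alpha,\beta)$,*
$$\mathbb E\mathcal R_T=\tilde O\big(T^\rho+\sqrt T\big),\qquad\mathbb E\mathcal V_T=\tilde O(1).$$

*(ii) Suppose also that $\beta\le1$, that $P$ has a density bounded below on $[0,1]^d$, and that almost surely only one arm has zero reduced cost. Then*
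$$\mathbb E\mathcal R_T=\tilde O\big(T^{1-\beta(1+\alpha)/(2\beta+d)}+\sqrt T\big).$$

**Discussion.** The expression $TsM(s)+W(s)$ is the usual gap-dependent bound for optimism, applied to the rewards $p_k^\star\mu_k$. OAA attains it without knowing $p^\star$ or $M$, at an additive cost that does not involve the model.

For finite $\mathcal C$, the regret is $\tilde O(\sqrt T+|\mathcal C|/\Delta_{\min})$. Here $\Delta_{\min}$ is the smallest positive reduced cost or multiplier, capped at one. The factor $\sqrt{|\mathcal C|}$ of [1] thus leaves the leading term.

For linear rewards with margin exponent $\alpha>0$, the regret is $\tilde O\big(\sqrt T+(q^{2+2\alpha}T)^{1/(2+\alpha)}\big)$. The dimension enters only at lower order in $T$.

### 5.2 Lower Bound

**Theorem 3 (Lower Bound).** *Let $K=2$, $\Lambda\ge48$, $C_0\ge2$ and $C_1\ge1$. There is $a_0>0$ such that the following hold for all large $T$ and every learner.*

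*(i) Some instance in $\mathcal H(\alpha,\beta)$ has $\mathbb E[\mathcal R_T+\mathcal V_T]\ge a_0T^{\max(1/2,\rho)}$.*

*(ii) If $\alpha\beta<d$, equivalently $\rho>1/2$, some instance in $\mathcal H(\alpha,\beta)$ has $\max(\bar{\mathcal R}_T,\bar{\mathcal V}_T)\ge a_0T^\rho$. This holds even if the learner knows $P$ and $p^\star$. If also $\alpha\beta\le1$, then $P$ can be taken uniform on $[0,1]^d$.*

**Discussion.** Theorems 2 and 3 match up to logarithms for all $\alpha$, $\beta$ and $d$.

The slowdown comes from rationing. An inferior arm with a small guarantee should be pulled only often enough to earn it, since every further pull costs a constant. Those few pulls must also locate the contexts where the arm performs best. An unconstrained learner facing the rewards $p_k^\star\mu_k$ can search freely wherever the arms tie, but the constrained learner cannot. Theorem 2(ii) confirms that ties are the cause.

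With general linear constraints, each pull produces a reward and separate signals, whose means must exceed given thresholds. Reduced costs are defined from the Lagrangian in the same way. Theorem 1 has no analogue in that model.

**Proposition 2 (General constraints).** *For all large $T$, there is a family of problems with three arms, two general linear constraints, uniform contexts, $\beta$-Hölder means and feasibility margin at least $1/2$, such that:*

- *all optimal multipliers are zero and all reduced costs lie in $\{0,1\}$;*
- *every learner has signed regret or signed violation $\Omega\big(T^{(\beta+d)/(2\beta+d)}\big)$ on some member.*

Both results are proved in Appendix E.

## 6 Limitations and Future Work

The powers of $\Lambda$ and $\log T$ are large, and we have not optimized them. Since $\Lambda\ge6K$, the sharp dependence on the number of arms remains open. We assume bounded rewards and known smoothness. Finally, OAA places essentially all of the cost on regret. We do not study how to transfer it to violation.

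## Conclusion

On any context space, revenue guarantees can be enforced at the distribution-free, gap-dependent cost of unconstrained learning plus $\tilde O(\sqrt T)$. For Hölder rewards this is minimax optimal. Under a margin condition, revenue constraints can be polynomially harder than no constraints and polynomially easier than general ones.

# Appendices

## A Useful Inequalities

**Fact 1** ([21, Theorem 1]). Let $\phi_j$ be predictable vectors, let $\xi_j$ be conditionally centred and 1-sub-Gaussian, and let $\Sigma=\mathrm{Id}+\sum_j\phi_j\phi_j^\top$. With probability at least $1-e^{-x}$,
$$\Big\|\sum_j\phi_j\xi_j\Big\|^2_{\Sigma^{-1}}\le\log\det\Sigma+2x .$$

**Fact 2.** Take $n$ i.i.d. observations from $w$. Let $U_1\supseteq\dots\supseteq U_{n+1}$ be sets of context–arm pairs, with $U_j$ determined by the first $j-1$ observations. Let $N=\#\{j:(c_j,k_j)\in U_j\}$. With probability at least $1-e^{-x}$, we have $n\,\mathbb P_w(U_{n+1})\le2(N+x)$.

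*Proof.* A Bernoulli variable $Y$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence $\mathbb E\exp\big(\frac12\sum_{j\le n}\mathbb P_w(U_j)-N\big)\le1$. Apply Markov's inequality. ∎

**Fact 3** ([22, Propositions 2 and 3]). For a finite class $\mathcal F$, consider the least-squares confidence sets with squared radius $b=O(\log|\mathcal F|+x)$. They contain $\mu$ at all times with probability at least $1-e^{-x}$. For $v\ge1/T$, at most $(4b/v^2+1)d_E$ observations fall at points where the current set has width above $v$.

## B Optimal Prices

**Proof of (3).** We have $\Phi^p\in[1/\Lambda,\Lambda]$ and $p_k\Lambda^{-3}\le\Lambda^{-2}$. So the maximum defining $\Phi^p$ is attained at an arm with $\mu_k>\Lambda^{-3}$, and the first two claims follow.

If $\mu_k\ge\Lambda^{-3}$, then $\Delta_k^p=\Phi^p(1-e^{-\delta_k^p})\le\Lambda\delta_k^p$. Otherwise $\delta_k^p\ge\log\Lambda\ge1$, so $\Delta_k^p\le\Lambda\le\Lambda\delta^p_k$. In both cases,
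$$\Delta_k^p\ge\Phi^p(1-e^{-\delta_k^p})\ge\frac{\delta_k^p}{\Lambda(1+4\log\Lambda)}\ge\Lambda^{-2}\delta_k^p .\qquad∎$$

**Proof of Lemma 1.** Let $u_k=\log(p_k/p_k^\star)$ and $u_0=0$. Sort these $K+1$ numbers, and replace each of the $K$ consecutive spacings $v$ by $(v-\sigma)_+$, keeping $u_0$ fixed. The resulting numbers $\tilde u_k$ have three properties:

- (a) $\tilde u_k$ lies between $0$ and $u_k$;
- (b) every difference $u_l-u_k$ changes by at most $K\sigma$;
- (c) if $\tilde u_l>\tilde u_k$, then $\tilde u_l-\tilde u_k\le u_l-u_k-\sigma$.

Put $\tilde p_k=p_k^\star e^{\tilde u_k}$. It lies between $p^\star_k$ and $p_k$, and $|\tilde p_k-p_k|\le\Lambda K\sigma\le s/2$. Writing $\delta^\star=\delta^{p^\star}$, we have
$$\delta_k^p=\max_l\,(u_l-u_k+\delta_k^\star-\delta_l^\star),$$
and likewise for $\tilde p$. By (b), $|\delta_k^p-\delta_k^{\tilde p}|\le K\sigma$.

If $\Delta_k(c)=0$, then $\delta_k^\star(c)=0$, and (c) gives $\delta_k^{\tilde p}\le(\delta_k^p-\sigma)_+$ at $c$. Since $\Lambda(K+1)\sigma\le s/2$, (3) gives in all cases
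$$\Delta_k^{\tilde p}\le\Lambda(\delta_k^p-\sigma)_++\tfrac s2\mathbf 1\{\Delta_k>0\}.$$
By (a) and $\Lambda-p^\star_k\ge1$, we also have
$$\tilde p_k-1\le p_k-1+\tfrac s2\mathbf 1\{p_k^\star>1\},\qquad\Lambda-\tilde p_k\le\Lambda-p_k+\tfrac12(\Lambda-p_k^\star).$$
Now use $s\mathbf 1\{v>0\}\le v+s\mathbf 1\{0<v\le s\}$ for $v\ge0$, and $\sum_k(g_k-\lambda_k)_+\le1$. This yields
$$\mathbb E_w\Delta^{\tilde p}+I(w,\tilde p)\le\Lambda\mathbb E_w(\delta^p-\sigma)_++I(w,p)+\tfrac12\big[\mathbb E_w\Delta+I(w,p^\star)\big]+\tfrac s2M(s).$$
By (2), the left side is $D(\tilde p)-f^\star+\ell(w)$. The bracket is $\ell(w)$, which is at most the left side. Rearranging proves the lemma. ∎

## C Confidence Set Construction

**Proof of Proposition 1.** *Cases 1–3.* For each dyadic $u\in[1/(2T),1]$, take a partition of $\mathcal C$ into $J_u$ cells and features $\phi(c)\in\mathbb R^q$ with $\|\phi\|\le1$. We require that on each cell and for each arm, $|\mu_k-\phi^\top\theta|\le Cu$ for some $\|\theta\|\le C$.

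- In case 1, use singletons and $\phi=1$.
- In case 2, use a single cell.
- In case 3, use cubes of side $1/\lceil u^{-1/\beta}\rceil$ and rescaled monomials of degree less than $\beta$. The requirement follows from Taylor's theorem.

Scan the sample. For each cell and arm, maintain $\Sigma=\mathrm{Id}+\sum\phi\phi^\top$ over the retained observations, and retain an observation if $\|\phi\|_{\Sigma^{-1}}>u$. Each retention multiplies $\det\Sigma$ by more than $1+u^2$, and $\det\Sigma\le(1+T)^q$. Hence at most $N_u=2q\log(1+T)/u^2$ observations are retained per cell and arm.

Let $\hat\theta=\Sigma^{-1}\sum\phi_jr_j$ over the retained observations. Write $r_j=\phi_j^\top\theta+b_j+\xi_j$, where $|b_j|\le Cu$ and $\xi_j$ is the noise. Then
$$\|\hat\theta-\theta\|_\Sigma\le C+Cu\sqrt{N_u}+\Big\|\sum_j\phi_j\xi_j\Big\|_{\Sigma^{-1}}=\tilde O(\sqrt q),$$
by Fact 1 and a union bound over scales, cells and arms.

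Wherever the final matrix satisfies $\|\phi(c)\|_{\Sigma^{-1}}\le u$, this gives a valid interval of width $\zeta u$, where $1\le\zeta=\tilde O(\sqrt q)$. Output the intersection of $[0,1]$ with all these intervals. The retention region shrinks during the scan, so Fact 2 gives
$$\mathbb P_w(\omega>\zeta u)=\tilde O\big(qJ_u/(nu^2)\big).$$
Finally, $\mathbb E_w(\omega-s)_+=\int_s^1\mathbb P_w(\omega>v)\,dv$. The range $v<\zeta/T$ contributes at most $\zeta/n$. For larger $v$, use the dyadic $u\in(v/2\zeta,v/\zeta]$. Integrating gives the three bounds.

*Case 4.* Intersect the confidence sets of Fact 3 along the sample. Facts 2 and 3 give $\mathbb P_w(\omega>v)=\tilde O\big(d_E\log|\mathcal F|/(nv^2)\big)$ for all dyadic $v\ge1/T$. Integrate as before. ∎

## D Upper Bounds

Fix numbers $s_m\in(0,1]$ with $s_{m-1}\le4s_m$. They appear only in the analysis.

Consider a stage $h\ge1$ of an epoch $i$ of level $m$. Write $w$, $p$ and $\eta$ for its allocation, final prices and barrier weight, and $\omega$ for the width of the current band. Set $s=s_m$ and $\sigma=s/(2\Lambda^2)$. A superscript "$-$" refers to the previous stage, and a superscript $(j)$ refers to the last stage of epoch $j$. Since stage $h-1$ was completed, $\eta\ge1/(2\sqrt T)$.

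The first-order conditions for (4) give, for every context, a number $\nu$ (take the smallest) such that
$$\log p_k+\psi(\mathrm{UCB}_k)+B_k+\eta/w_k=\nu\qquad\text{for all }k.\tag{6}$$
Here $B_k\in[0,A\epsilon_k]$ is a supergradient of the bonus, so it is nonincreasing in $w_k$. It equals $A\epsilon_k$ if $w_k<2w_k^{(i-1)}$, and it equals $0$ if $w_k>2w_k^{(i-1)}$.

### D.1 Revenue Estimates

**Lemma 2.** *With probability at least $1-1/T$, in every stage, for every arm and every $p$ on the auction's grid,*
$$0\le g_k(w^p)-\hat g_k(p)\le2\kappa\,\mathbb E[w_k^p/w_k^-]+8\Lambda A\eta .$$

*Proof.* Condition on the history before the previous stage. This fixes $w^-$ and the whole family $(w^p)_p$. The summands $Y_t\in[0,1/\kappa]$ in (5) are then i.i.d. With $S_k=\mathbb E[w_k^p\mu_k/(w_k^-+\kappa)]$, they satisfy
$$\mathbb EY=g_k(w^p)-\kappa S_k,\qquad\mathbb EY^2\le S_k .$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, Chernoff's method gives
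$$|\bar Y-\mathbb EY|\le\kappa S_k+\Lambda L/(\kappa n)$$
except with probability $2e^{-\Lambda L}$. As $n=1/(4\eta^2)$, the last term equals $4\Lambda A\eta$, and the claimed inequalities follow. The total failure probability is at most $2KT(T^2+1)^Ke^{-\Lambda L}\le1/T$. ∎

From now on we assume that Lemma 2 holds and that every oracle call succeeds. This event has probability at least $1-2/T$ and does not depend on $(s_m)$.

Put $z=\nu-\log\Phi^p$. Then (6) reads
$$z+\delta_k^p=e_k+B_k+\eta/w_k,\qquad e_k=\psi(\mathrm{UCB}_k)-\psi(\mu_k)\in[0,\epsilon_k].\tag{7}$$
Choosing $k$ with $\delta^p_k=0$ shows that $z\ge0$. Averaging (7) under $w(c)$ gives $z\le3(A+1)\log\Lambda+K$. Therefore
$$\eta/w_k\le z+\delta_k^p\le\Lambda A.\tag{8}$$
Define
$$X=\mathbb E_w(z+\delta^p-\sigma)_+,\qquad I=I(w,p),\qquad Z=2\Lambda X+2I+sM(s).$$
By Lemma 1,
$$\big(D(\tilde p)-f^\star\big)+\ell(w)\le Z,\tag{9}$$
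and both terms on the left are nonnegative. It remains to bound $I$ and $X$.

### D.2 Imbalance of the Auction

**Lemma 3.** *If $p_k<\Lambda$, then $g_k(w)\ge\lambda_k$. Moreover, with $Z^-=0$ when $h=1$,*
$$2I\le3\Lambda^{-2}(Z+Z^-)+5\Lambda^3A\eta .$$

*Proof.* The first claim follows from the stopping rule and Lemma 2. Consequently, all shortfall terms in $I$ vanish.

*Surpluses.* Raising the prices of other arms cannot increase $w_k^p(c)$. Indeed, if it did, (6) at arm $k$ would show that $\nu$ decreased strictly. Some other arm would lose probability, and (6) at that arm would show that $\nu$ increased strictly.

The objective (4) is $\eta$-strongly concave. So one raise of $p_k$ changes $w_k^p$ by at most $\log\Lambda/(T^2\eta)$, and it changes $\hat g_k$ by at most $\log\Lambda/(T^2\eta\kappa)\le4\Lambda A\eta$.

Suppose $p_k>1$. Just before its last raise we had $\hat g_k<\lambda_k$, and later raises of other prices cannot increase $\hat g_k$. Hence $\hat g_k\le\lambda_k+4\Lambda A\eta$ at the end. With $S=\sum_k\mathbb E[w_k/w_k^-]$, Lemma 2 gives
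$$I\le\Lambda(2\kappa S+12K\Lambda A\eta)\le2\Lambda^{-4}\eta S+2\Lambda^3A\eta.\tag{10}$$
If $h=1$, then $S=K$ and the lemma follows.

*Overlap.* Let $h\ge2$ and $y_k=\log(p_k/p_k^-)$. The two stages use the same band and the same bonus function, with barrier weights $\eta$ and $2\eta$. Subtract their conditions (6), multiply by $w_k-w_k^-$, and sum over $k$. Since $(B_k-B_k^-)(w_k-w_k^-)\le0$, we obtain
$$2\eta\sum_k\frac{w_k}{w_k^-}-3K\eta\le\sum_ky_k(w_k-w_k^-).$$
Multiply by $\Phi^{p^\star}=p_k^\star\mu_k+\Delta_k\in[1/\Lambda,\Lambda]$ and take expectations:
$$\frac{2\eta S}\Lambda-3K\Lambda\eta\le\sum_kp_k^\star y_k\big(g_k(w)-g_k(w^-)\big)+\log\Lambda\,\big(\mathbb E_w\Delta+\mathbb E_{w^-}\Delta\big).$$
We have $y_k\le p_k-1$ and $-y_k\le\Lambda-p_k$. So $y_k(g_k(w)-\lambda_k)$ is at most the $k$-th term of $I$. By symmetry, $-y_k(g_k(w^-)-\lambda_k)$ is at most the $k$-th term of $I^-$. Hence
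$$2\eta S\le\Lambda^2\big(I+I^-+\ell(w)+\ell(w^-)+3K\eta\big)\le\Lambda^2\big(\tfrac32(Z+Z^-)+3K\eta\big).$$
Substituting into (10) completes the proof. ∎

### D.3 Exploration

**Lemma 4.** *Let $i>L$ and $\bar Z=\max_{i-L\le j<i}Z^{(j)}$. Then*
$$2\Lambda X\le4\Lambda^{-2}(Z+\bar Z)+\mathbb E_{w^{(i-1)}}(H\omega-s)_++2\Lambda K\eta .$$

*Proof.* By (7), and because $B_k=0$ unless $w_k\le2w_k^{(i-1)}$,
$$X\le\mathbb E_w(\epsilon-\sigma/2)_++2\,\mathbb E_{w^{(i-1)}}(A\epsilon-\sigma/2)_++K\eta .$$
Since $\epsilon\le\Lambda^3\omega$, we have $4\Lambda(A\epsilon-\sigma/2)_+\le(H\omega-s)_+$. This handles the second term.

For the first term, (8) shows that $w_k^{(j)}\ge1/(\Lambda A\sqrt T)>2^{-L}$ for every completed epoch $j$. The same bound holds for $j=0$. A probability therefore cannot double in $L$ consecutive epochs. So for each $(c,k)$ there is $j\in[i-L,i-1]$ with $w_k^{(j)}(c)<2w_k^{(j-1)}(c)$.

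In that epoch the full bonus applies at $(c,k)$. Bands only shrink, so (7), Lemma 1 and (3) give
$$A\epsilon_k\le B_k^{(j)}\le z^{(j)}+\delta_k^{p^{(j)}}\le\big(z^{(j)}-\sigma^{(j)}\big)_++\Lambda^2\Delta_k^{\tilde p^{(j)}}+(K+1)\sigma^{(j)}.$$
Epoch $j$ has level $m$ or $m-1$, so $(K+1)\sigma^{(j)}\le4(K+1)\sigma\le A\sigma/2$. Thus, for every $(c,k)$,
$$A(\epsilon_k-\sigma/2)_+\le\sum_{j=i-L}^{i-1}\Big[\big(z^{(j)}-\sigma^{(j)}\big)_++\Lambda^2\Delta_k^{\tilde p^{(j)}}\Big].$$
Take expectations under $w$. The first summand depends only on the context, and its mean is at most $X^{(j)}\le\bar Z$. For the second, (2) and (9) give
$$\mathbb E_w\Delta^{\tilde p^{(j)}}\le D(\tilde p^{(j)})-f^\star+\ell(w)\le\bar Z+Z .$$
Since $L/A=\Lambda^{-5}$, we conclude that $\mathbb E_w(\epsilon-\sigma/2)_+\le2\Lambda^{-3}(Z+\bar Z)$. ∎

### D.4 Loss of Each Stage

**Proposition 3.** *Let $\varrho_m\ge0$ satisfy $\varrho_{m-1}\le4\varrho_m$. Suppose that in every epoch $i$ of level $m\ge2$,*
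$$\mathbb E_{w^{(i-1)}}(H\omega-s_m)_++s_mM(s_m)\le\varrho_m+\tfrac1{16}\ell(w^{(i-1)}).\tag{11}$$
*Then every stage $h\ge1$ of level $m$ has $Z\le2(\varrho_m+H2^{-h})$. Consequently, if $m(t)$ is the level of round $t$,*
$$\mathcal R_T\le2\sum_t\varrho_{m(t)}+\tilde O(\sqrt T).$$

*Proof.* We use induction over the stages. At level 1 we have $h=1$, and (8) gives $Z\le2\Lambda^2A+4\Lambda+2\le H$.

At a later level, Lemmas 3 and 4, condition (11) and $\Lambda\ge12$ give
$$Z\le\tfrac1{144}\big(7Z+3Z^-+4\bar Z\big)+\tfrac1{16}\bar Z+\varrho_m+H\eta .$$
Put $b=2(\varrho_m+H\eta)$. The induction hypothesis gives $Z^-\le2b$ and $\bar Z\le4b$. Hence $137Z\le130b$, so $Z\le b$.

By (9), the regret of a round is at most $Z$. There are $O(L\log T)$ epochs, and each level reached has $4^{m-1}\le T$. Within an epoch, stage $0$ and the terms $2H2^{-h}$ contribute at most $1+2H\sum_{h\le m}2^h=\tilde O(\sqrt T)$. ∎

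### D.5 Proof of Theorem 1

*Regret.* Take $s_m=s$ and $\varrho_m=sM(s)+4^{1-m}HW(s/H)$. The oracle call preceding an epoch of level $m\ge2$ used at least $4^{m-1}$ observations, so Assumption 2 gives (11). Level $m$ contains at most $2L4^m$ rounds. The bound now follows from Proposition 3.

*Violation.* Take $s=1/2$, so that $sM(s)\le1$. Suppose a stage $h\ge1$ violates a constraint. By Lemma 3, some $p_k$ equals $\Lambda$, and then $\tilde p_k\ge\Lambda-1$. By (1) and (9),
$$Z\ge6(\Lambda-2)/\Lambda-1\ge4 .$$
On the other hand, Proposition 3 gives
$$Z\le2+2\cdot4^{1-m}HW(\tfrac1{2H})+2H2^{-h}.$$
So either $4^{m-1}\le2HW(\frac1{2H})$ or $2^h\le2H$. Such stages, together with all stages $0$, contain $\tilde O\big(1+W(\frac1{2H})\big)$ rounds. Each round contributes at most $\sum_k\lambda_k\le1$ to $\mathcal V_T$. ∎

### D.6 Proof of Theorem 2

*(i)* Apply Theorem 1 with $W(s)=\tilde O(s^{-1-d/\beta})$ and $s=T^{-\beta/((2+\alpha)\beta+d)}$. Note that $W(\frac1{2H})=\tilde O(1)$. The failure event contributes $O(1)$ to both expectations.

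*(ii)* We verify (11) with smaller $\varrho_m$. Write $w=w^{(i-1)}$, $n=4^{m-1}$ and $w_k(Q)=\mathbb E[w_k\mathbf 1_Q]$.

For $\beta\le1$, Appendix C uses $\phi=1$. So at scale $u$, a cell and arm with at least $u^{-2}$ observations have width at most $\zeta u$. Enlarge $\zeta=\tilde O(1)$ if necessary. By Chernoff's bound, with probability at least $1-1/T$ over the whole run, this applies to every pair with $w_k(Q)\ge\zeta/(nu^2)$.

Let $u_n=(C\zeta/n)^{\beta/(2\beta+d)}$ for a large constant $C$. The lower bound on the density then gives, for dyadic $u\in[u_n,1]$,
$$\mathbb P_w(\omega>\zeta u)\le\sum_{Q,k}w_k(Q)\,\mathbf 1\Big\{w_k(Q)\le\tfrac12(u_n/u)^{2+d/\beta}P(Q)\Big\}.$$

Put $\Gamma=64H\zeta$. Call $Q$ *close* if the second smallest reduced cost is at most $\Gamma u$ somewhere in $Q$. By smoothness, it is then $\tilde O(u)$ throughout $Q$. Since ties have probability zero, close cells have total mass $\tilde O(u^\alpha)$.

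In any other cell, continuity shows that a single arm has zero reduced cost throughout. If that arm is counted in the sum, its mass is at most $P(Q)/2$, and hence at most the total mass of the other arms in $Q$. Therefore
$$\mathbb P_w(\omega>\zeta u)\le\tilde O\big(u^\alpha(u_n/u)^{2+d/\beta}\big)+2\,\mathbb P_w(\Delta>\Gamma u).$$
Multiply by $H\zeta u$ and sum over dyadic $u\in[u_n,1]$. Using $\sum_uu\mathbf 1\{\Delta>\Gamma u\}\le2\Delta/\Gamma$, we get
$$\mathbb E_w(H\omega-2H\zeta u_n)_+\le\tilde O\big(u_n^{1+\alpha}+u_n^{2+d/\beta}\big)+\tfrac1{16}\ell(w).$$

Let $\vartheta=\min\{1,\beta(1+\alpha)/(2\beta+d)\}$. Then (11) holds with $s_m=\min(1,2H\zeta u_n)$ and $\varrho_m=C'4^{-m\vartheta}$, for some $C'=\tilde O(1)$. This includes the levels with $s_m=1$, because there $n=\tilde O(1)$ and the left side of (11) is at most $H+2$. Proposition 3 gives $\mathcal R_T=\tilde O(T^{1-\vartheta}+\sqrt T)$. ∎

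## E Lower Bound

### E.1 Proof of Theorem 3(ii)

**1. Instances.** Let $\tau$ be the largest power of $1/2$ with $T\tau^{(2+\alpha)\beta+d}\le1$. Cut $[0,1]^d$ into $J=\tau^{-d}$ cubes of side $\tau$. Let $b$ be the power of two in $[b_0\tau^{-\alpha\beta},2b_0\tau^{-\alpha\beta})$, where $b_0\ge24$ is a large constant. Since $\alpha\beta<d$, for large $T$ the cubes can be grouped into $G=J/b$ blocks of $b$ cubes. Mark one cube in each block, uniformly and independently.

On a marked cube with centre $o$, let $\chi(c)=(1-4\|c-o\|^2/\tau^2)_+^\beta$. Let $\chi=0$ elsewhere. Rewards are Bernoulli, with
$$\mu_1=\tfrac12,\qquad\mu_2=\tfrac14+\xi\chi,\qquad\xi=a_1\tau^\beta,\qquad\lambda=(0,1/b).$$
The constant $a_1\le1/8$ is chosen small enough that $\mu_2$ is $\beta$-Hölder with constant 1.

If $\alpha\beta\le1$, let $P$ be uniform. Otherwise let $P$ be uniform on the union of the balls of radius $\tau/4$ centred in the $J$ cubes. In both cases each cube has mass $1/J$, and the conditional mean of $\chi$ on a marked cube is a constant $\bar\chi>0$. The allocation $(1/3,2/3)$ verifies Assumption 1.

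At prices $(1,2)$ we have $\Delta_1=2\xi\chi$ and $\Delta_2=0$. Arm 2 can earn at most $3/(8b)$ on the marked cubes. Play it there, and just often enough elsewhere to make $g_2=\lambda_2$. This feasible allocation has value $D(1,2)$. So $p^\star=(1,2)$, and neither $p^\star$ nor $f^\star$ depends on the marks.

For uniform $P$,
$$P(0<\Delta_1\le v)\le Cb^{-1}\min(1,v/\xi)^{1/\beta}\le Cb^{-1}(v/\xi)^\alpha .$$
For the other choice of $P$, the last bound holds because $\chi\ge(3/4)^\beta$ on the marked balls. Hence $M(v)\le2v^\alpha$ once $b_0$ is large.

**2. Rationing.** All expectations now include the random marks. Let $N$ be the number of pulls of arm 2, and $N^\star$ the number of those made in marked cubes. Let $R$ be the signed regret and $V$ the signed violation of arm 2. The identity $f^\star-f(w)=\mathbb E_w\Delta+g_2(w)-\lambda_2$ gives
$$R\ge\tfrac14\mathbb EN-T/b,\qquad R+V\ge2\xi\big(\bar\chi T/b-\mathbb EN^\star\big).\tag{12}$$
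Since $\xi T/b$ is of order $T^\rho$, we are done if $R\ge T/b$. We may therefore assume $\mathbb EN\le8T/b=8Gn$, where $n=T/J$. For large $T$ we have $n\ge1$.

**3. Information Theory.** Let $a=(16/\bar\chi)^2$, and let $N_j$ count the pulls of arm 2 in block $j$.

Markov's inequality gives $\sum_j\mathbb P(N_j>an)\le8G/a$. The number of visits to a marked cube has second moment at most $2n^2$. By Cauchy–Schwarz, the blocks with $N_j>an$ therefore contribute at most $4Gn/\sqrt a=\bar\chi Gn/4$ to $\mathbb EN^\star$.

For the remaining contribution, fix a block $j$ and the marks of all other blocks. Stop the interaction at the $\lfloor an\rfloor$-th pull of arm 2 in block $j$, or at time $T$ if that comes first. Let $Y_l$ count the pulls of arm 2 in cube $l$ of the block up to this time. Let $\mathbb P_l$ be the law of the stopped interaction when cube $l$ is marked, and $\mathbb P_0$ its law when the block has no mark.

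The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_l)\le6\xi^2\mathbb E_0Y_l$. Since $\sum_lY_l\le an$, the inequalities of Pinsker and Jensen give
$$\frac1b\sum_l\mathbb E_lY_l\le an\Big(\frac1b+\sqrt{\frac{3a\xi^2n}b}\Big).$$
The choice of $\tau$ ensures $\xi^2n/b\le1/b_0$. So the right side is at most $\bar\chi n/4$ when $b_0$ is large. On the event $N_j\le an$, the variable $Y_l$ for the marked cube counts all pulls of arm 2 in that cube.

**4. Conclusion.** Summing over blocks gives $\mathbb EN^\star\le\bar\chi Gn/2=\bar\chi T/(2b)$. By (12),
$$R+V\ge\bar\chi\,\xi T/b=\Omega(T^\rho).$$
Some fixed choice of marks attains at least this average. ∎

### E.2 Proof of Theorem 3(i)

It remains to prove the bound $\Omega(\sqrt T)$, for which we follow the two-point argument of [1].

Take uniform contexts, Bernoulli rewards, $\mu_1=1/2$ and $\lambda=(0,1/24)$. Let $\mu_2$ be the constant $1/4$ in the first instance and $1/4+\xi$ in the second, where $\xi=1/(8\sqrt T)$. The optimal prices are $(1,1/(2\mu_2))$, and all reduced costs vanish. So both instances lie in $\mathcal H(\alpha,\beta)$ for large $T$.

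The optimal overall probabilities of arm 2 are $1/6$ and $1/(6+24\xi)$, which differ by at least $4\xi/9$. A round with probability at most their midpoint has violation at least $\xi/18$ in the first instance. A round above the midpoint has regret at least $\xi/36$ in the second.

The two laws of the interaction have divergence at most $6T\xi^2$, and hence total variation distance at most $1/4$. Summed over the two instances, $\mathbb E[\mathcal R_T+\mathcal V_T]$ is therefore at least $T\xi/48$. ∎

### E.3 Proof of Proposition 2

Start from the instances of E.1 with $\alpha=0$. They share the values $\lambda_2\le1/24$ and $f^\star\le1/2$. Build a new problem as follows.

- Arms $k\in\{1,2\}$ pay reward 1 and emit the signals $(r\mathbf 1\{k=2\},\,r)$, where $r$ is the original reward.
- Arm 3 pays 0 and emits $(1,1)$.
- The mean signals must be at least $\lambda_2-1/T$ and $f^\star-1/T$.

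Arm 3 has feasibility margin at least $1/2$. The original optimal allocation earns 1 and leaves both constraints slack. So the optimal multipliers are zero, and the reduced costs are $(0,0,1)$.

Suppose a learner has signed regret and signed violations at most $x$ on all these problems. It then pulls arm 3 at most $x$ times in expectation. Simulate it on the original instances. Whenever it requests arm 3, pull arm 1 and report arm 3's fixed outcome.

The resulting learner has $\max(\bar{\mathcal R}_T,\bar{\mathcal V}_T)\le2x+1$ on every instance of E.1. Hence $x=\Omega\big(T^{(\beta+d)/(2\beta+d)}\big)$. ∎
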